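# Spectral Debiasing for Mediation Analysis with Continuous Treatments: Minimax Rates and the Limits of Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural effects of a continuous treatment are contrasts of the mediated response surface $\eta(t,t')=\mathbb E[Y(t,M(t'))]$. Kernel double machine learning (DML) estimates this surface at a one-dimensional rate when products of nuisance errors are small. We determine how far this can be improved under Hölder smoothness. We obtain the minimax rate, up to logarithms, both for one value of the surface and for the whole surface in integrated squared error. The two rates can differ polynomially, and the whole surface is then the easier target. The reason is that the mediation formula is a product of two Hilbert–Schmidt operators. Our estimator exploits this by thresholding singular values. We also prove that influence function corrections cannot achieve this gain at any fixed order, even when accurate pilot estimates are supplied for free.

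## 1 INTRODUCTION

A causal study often has to say by which route a treatment acts. The treatment may be a dose, such as a blood glucose level, and the candidate route a vector of measurements, such as brain imaging features. The answer is then a function of two doses. One dose $t$ acts on the outcome, while the mediator takes the value it would have under another dose $t'$. The mean outcome $\eta(t,t')$ is the mediated response.

Zenati et al. (2025) estimate $\eta(t,t')$ with a kernel-smoothed, multiply robust score designed for multivariate mediators. Their estimator converges at rate $n^{-2/5}$ if three products of nuisance errors are $o_p(n^{-2/5})$. These conditions become harder to meet as the dimension of the mediator grows. This raises two questions: whether the conditions are necessary, and what can be achieved when they fail.

We first give lower bounds for the mediated response in an observational model with Hölder nuisances, in pointwise and in integrated error. Second, we construct estimators that match both bounds up to logarithms, in every dimension and at every smoothness level of the model. When the outcome is more than twice as smooth in the dose as the treatment density, and the mediator has enough coordinates, the integrated rate is polynomially faster than the pointwise rate. Third, we show that U-statistics of order $n^{o(1)}$ cannot improve on the pointwise exponent. The usual way to improve DML, which is to add higher-order influence functions, therefore falls short for this surface.

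### 1.1 Related Work

Multiply robust mediation analysis began with binary treatments (Tchetgen Tchetgen and Shpitser, 2012). For continuous treatments there are weighting estimators (Huber et al., 2020; Huang et al., 2022), kernel embedding estimators (Singh et al., 2021), and DML estimators (Xu et al., 2021; Zenati et al., 2025). These works give upper bounds and limit laws. We know of no earlier lower bound for this surface that accounts for the difficulty of the nuisances.

The closest work on rates concerns dose–response curves. Bonvini and Kennedy (2022) and Zhang et al. (2026) improve on DML with higher-order influence functions, and the former leave a tight lower bound open. Kim and Wang (2026) obtain optimal rates in reproducing kernel models. For conditional average treatment effects, the integrated lower bound of Liu and Neykov (2026) has the same elbow as the pointwise rate of Kennedy et al. (2024).

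Several of our tools are known. Truncated third-order expansions come from Kerkyacharian and Picard (1996) and Robins et al. (2008). Lower bounds built from hidden signs come from Birgé and Massart (1995) and Robins et al. (2009). Singular value thresholding under a nuclear norm bound is analyzed by Koltchinskii et al. (2011) and Chatterjee (2015). The new step is to apply thresholding to the second-order bias of the mediation formula, and to show that it achieves a rate that those expansions cannot.

## 2 BACKGROUND

This section defines the target and the model.

### 2.1 Mediated response and natural effects

We observe $n$ independent copies of $Z=(Y,T,X,M)$, with $Y,T\in[0,1]$. Write $W=(M,X)\in[0,1]^d$, where $d=d_M+d_X$, $d_M\ge1$ and $d_X\ge0$. Let $p$, $p_1$ and $p_2$ be the densities of $(T,W)$, $(T,X)$ and $X$. Set
$$\mu(t,w)=\mathbb E[Y\mid T=t,W=w],\qquad q=\frac{p\,p_2}{p_1}=f_{M\mid T,X}\,f_X .$$
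For functions $g,h$ of $(t,w)$, write
$$(g\diamond h)(t,t')=\int g(t,w)\,h(t',w)\,dw .$$

**Definition 2.1 (Mediated response and natural effects).** The mediated response is $\eta=\mu\diamond q$. The direct effect is $\theta(t,t')=\eta(t',t)-\eta(t,t)$. The indirect effect is $\delta(t,t')=\eta(t',t')-\eta(t',t)$.

Under sequential ignorability, $\eta(t,t')=\mathbb E[Y(t,M(t'))]$ (Pearl, 2001). Every law considered below can be generated by structural equations with independent errors, so our lower bounds also apply to the causal quantity.

### 2.2 Smoothness assumptions

Let $C^\vartheta$ be the Hölder space of functions with bounded derivatives up to order $\lceil\vartheta\rceil-1$, the highest being Hölder of exponent $\vartheta-\lceil\vartheta\rceil+1$. Define
$$\|g\|_{\vartheta,s}=\max\Big\{\sup_w\|g(\cdot,w)\|_{C^\vartheta},\ \sup_t\|g(t,\cdot)\|_{C^s}\Big\}.$$

**Assumption 1 (Model $\mathcal P$).** For fixed $\alpha,\beta,s>0$ and $R\ge2$,
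$$\|\mu\|_{\alpha,s}\le R,\qquad \|p\|_{\beta,s}\le R,\qquad p\ge 1/R .$$

Thus $\alpha$ is the smoothness of the outcome in the dose, and $\beta$ is that of the treatment and mediator densities. None of these functions is known. We write
$$\kappa=\alpha\wedge\beta,\qquad D=d/s,\qquad D_X=d_X/s .$$

### 2.3 The mediation formula as an operator product

We identify a function on $[0,1]^2$ with its integral operator. Its $L_2$ norm $\|\cdot\|_2$ is then the Hilbert–Schmidt norm, and we write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. Since $g\diamond h$ is a product of Hilbert–Schmidt operators,
$$\|g\diamond h\|_*\le\|g\|_2\,\|h\|_2. \tag{1}$$
The usual product bound for DML controls only the weaker norm $\|g\diamond h\|_2$. Inequality (1) says in addition that a product of errors cannot have many large singular values.

## 3 SPECTRAL ESTIMATION OF THE MEDIATED RESPONSE

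We now construct the estimator. It has one tuning parameter, a target accuracy $r\in(0,1)$. Set
$$L=\lceil\log_2(1/r)\rceil,\qquad J=\lceil L/\alpha\rceil,\qquad l_0=\Big\lfloor\frac{\log_2 n}{2+1/\kappa+D}\Big\rfloor,\qquad \varepsilon=2^{-l_0}.$$

**Projections.** Fix a polynomial degree larger than $\alpha$, $\beta$ and $s$. Let $P_j$ be the $L_2$ projection in $t$ onto piecewise polynomials on dyadic intervals of length $2^{-j}$. Let $Q_k$ be the analogous projection in $w$, on cubes of side $2^{-k}$. Define
$$S^\vartheta_l=P_{\lceil l/\vartheta\rceil}\otimes Q_{\lceil l/s\rceil},\qquad \Delta^\vartheta_{l_0}=S^\vartheta_{l_0},\qquad \Delta^\vartheta_l=S^\vartheta_l-S^\vartheta_{l-1}\quad(l>l_0).$$
Through their kernels, these operators also act on signed measures.

**Pilots.** Split the sample into four folds of equal size. On the fourth, apply $S^\kappa_{l_0}$ to the empirical measure of $(T,W)$, with weights $1$ and $Y$ respectively, to obtain $\tilde p$ and $\tilde g$. Choose a pair $(\bar\mu,\bar p)$ from the model that minimizes $\|\bar p-\tilde p\|_\infty+\|\bar\mu\bar p-\tilde g\|_\infty$ to within $\varepsilon$. Define $\bar p_1,\bar p_2,\bar q$ from $\bar p$, and introduce the residuals
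$$u=\mu-\bar\mu,\qquad z=\frac p{\bar p}-1,\qquad z_i=\frac{p_i}{\bar p_i}-1,\qquad e=u(1+z),$$
$$v=\bar q\,(z+z_2-z_1),\qquad v_1=\bar q\,(z-z_1),\qquad v_2=z_2-z_1,\qquad z^{t'}(t,w)=z(t,w)\,\bar q(t',w).$$

**Lemma 3.1 (Expansion).** Up to a remainder bounded by $C(\|u\|_\infty+\|z\|_\infty)^4$,
$$\eta=\bar\mu\diamond\bar q+\bar\mu\diamond v+\bar\mu\diamond(v_1v_2)-\bar\mu\diamond(v_1v_2z_1)+e\diamond(v_1v_2)+u\diamond\bar q+u\diamond v. \tag{2}$$
Moreover, $(u\diamond\bar q)(t,t')=(e\diamond\bar q)(t,t')-(u\diamond z^{t'})(t,t)$.

The proof is in Appendix A.

**Estimating products.** Call a function $g$ *observable* if one observation, with auxiliary randomness, yields a triple $(\xi,\tilde T,\tilde W)$ such that:

- $\xi$ is bounded and $(\tilde T,\tilde W)$ has a bounded density;
- $\mathbb E[\xi\,h(\tilde T,\tilde W)]=\int gh$ for every bounded $h$.

Averaging the point masses at $(\tilde T,\tilde W)$ with weights $\xi$ over a fold gives a random measure $\hat g$ that is unbiased for $g$.

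The functions $p$ and $\mu p$ are observable, as are known bounded functions. Observability is preserved under multiplication by a known bounded function. It is preserved under sums, by choosing one term at random and doubling it. It is also preserved under integrating out a coordinate, by replacing that coordinate with an independent uniform variable. Hence all the residuals other than $u$ are observable.

For observable $g_1,\dots,g_j$ with $j\le3$ and a known bounded $b$, we estimate $\int b(w)\prod_i g_i(t_i,w)\,dw$ by
$$\sum_{l_i\ge l_0,\ \sum_i l_i\le L}\ \int b(w)\prod_{i=1}^j(\Delta^\kappa_{l_i}\hat g_i)(t_i,w)\,dw, \tag{3}$$
where $\hat g_i$ uses fold $i$. An empty sum is zero.

**Blocks.** It remains to estimate $u\diamond g$ for $g=v$ and $g=z^{t'}$. For $l=(l_1,l_2)$ with $l_i\ge l_0$ and $l_1+l_2\le L$, put
$$G_l[g]=\Delta^\alpha_{l_1}u\diamond\Delta^\beta_{l_2}g,\qquad \hat G_l[g]=\Delta^\alpha_{l_1}\hat e\diamond\Delta^\beta_{l_2}\hat g-\hat C_l[g],$$
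with $\hat e$ and $\hat g$ from different folds.

The correction $\hat C_l[g]$ estimates $\Delta^\alpha_{l_1}(ez)\diamond\Delta^\beta_{l_2}g$. Because the $Q_k$ are nested, this target is a signed sum of at most four functions $(P_j\otimes P_{j'})[(ez)\diamond Q_kg]$. We estimate each $(ez)\diamond Q_kg$ by (3), with third factor $Q_k\hat g$.

Finally, set
$$N_1=2^{l_1/\alpha},\quad N_2=2^{l_2/\beta},\quad K=2^{D(l_1\wedge l_2)},\quad \tau_l=(\log n)^3\,\frac{\sqrt{K(N_1+N_2)}+\sqrt{N_1N_2}}{n}.$$
Let $\operatorname{soft}_\tau$ replace each singular value $\sigma$ by $(\sigma-\tau)_+$.

> **Algorithm 1: Spectral debiasing**
>
> 1. Compute the pilots and $\bar\mu\diamond\bar q$.
> 2. Estimate the next four terms of (2), and $e\diamond\bar q$, by (3). For $\bar\mu\diamond(v_1v_2)$, first integrate $m$ out of $\bar\mu(t,\cdot)v_1$, then use (3) on $[0,1]^{1+d_X}$ with $\Delta^\beta$ in place of $\Delta^\kappa$.
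> 3. Estimate $u\diamond\bar q$ by applying $P_J$, in the variable $t$, to $\widehat{e\diamond\bar q}\,(t,t')-\sum_l\hat G_l[z^{t'}](t,t)$.
> 4. Estimate $u\diamond v$ by $\sum_l\operatorname{soft}_{\tau_l}(\hat G_l[v])$.
> 5. Combine the terms as in (2), clip to $[0,1]$, and average over the auxiliary randomness.

## 4 MINIMAX ANALYSIS

We now state the optimal rates. Define
$$r_n(\gamma)=\max\Big\{n^{-\frac{\kappa}{2\kappa+1}},\ n^{-\frac4{4+D+\gamma}},\ n^{-\frac4{4+D_X+2/\beta}}\Big\},$$
$$\gamma_0=\frac1\alpha+\frac1\beta,\qquad \gamma_*=\operatorname{median}\Big\{\frac1\beta,\ \frac3\alpha,\ \frac1\alpha+\frac1\beta\Big\}.$$

**Theorem 1 (Minimax rates).** There are constants $c,C>0$ such that, for large $n$,
$$c\,r_n(\gamma_*)\le\inf_{\hat\eta}\sup_{\mathcal P}\big(\mathbb E\|\hat\eta-\eta\|_2^2\big)^{1/2}\le C(\log n)^C\,r_n(\gamma_*).$$
For any fixed $t\ne t'$ in $(0,1)$, there are constants $c,C>0$ such that, for large $n$,
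$$c\,r_n(\gamma_0)\le\inf_{\hat\eta}\sup_{\mathcal P}\big(\mathbb E|\hat\eta(t,t')-\eta(t,t')|^2\big)^{1/2}\le C(\log n)^C\,r_n(\gamma_0).$$
Algorithm 1 with $r=r_n(\gamma_*)$ attains the first upper bound. With $r=r_n(\gamma_0)$ and all $\tau_l=0$, it attains the second, uniformly on $[0,1]^2$.

The proof is in Appendices B and C.

**Remark.** The first term of $r_n$ is the rate of one-dimensional regression. The second is the cost of estimating nuisances on the space of $(M,X)$, and it persists in a randomized trial. The third is the cost of confounding between treatment and mediator by $X$. The median has three regimes:
$$\gamma_*=\begin{cases}1/\alpha+1/\beta,&\beta\ge\alpha/2,\\ 3/\alpha,&\alpha/3\le\beta\le\alpha/2,\\ 1/\beta,&\beta\le\alpha/3.\end{cases}$$
The surface is therefore polynomially easier than each of its interior off-diagonal values exactly when
$$\beta<\alpha/2\qquad\text{and}\qquad D+\gamma_0>\max\{4+4/\kappa,\ D_X+2/\beta\}. \tag{4}$$

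We next ask whether influence functions can achieve this gain. Say that $\hat\eta$ has *degree at most $k$* if
$$\hat\eta=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}F_I\big((Z_i)_{i\in I}\big)$$
for integrable $L_2$-valued maps $F_I$, which may depend on $n$ and on the model. With pilots held fixed, DML has degree one, and an influence function estimator of order $k$ has degree at most $k$. Let
$$\mathcal P_{\rm loc}=\{P\in\mathcal P:\ \|\mu-\tfrac12\|_\infty+\|p-1\|_\infty\le\varepsilon\}.$$
On this class, the fixed pilots $(\frac12,1)$ already have the accuracy that we guarantee for the estimated ones.

**Theorem 2 (Estimators of bounded degree).** There is $c>0$ such that, for large $n$ and all $k\ge1$, every estimator of degree at most $k$ satisfies
$$\sup_{\mathcal P_{\rm loc}}\big(\mathbb E\|\hat\eta-\eta\|_2^2\big)^{1/2}\ge c\,k^{-2}\,n^{-\frac4{4+D+\gamma_0}}.$$
In particular, under (4), every estimator of degree $n^{o(1)}$ is polynomially suboptimal.

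The proof is in Appendix D. Under (4) the exponent is sharp. With the pilots $(\frac12,1)$ and without thresholding or clipping, Algorithm 1 has degree three and attains $r_n(\gamma_0)$ on $\mathcal P_{\rm loc}$, up to logarithms.

**Comparison with Zenati et al. (2025).** Their regularity assumption gives three derivatives in the dose, which corresponds to $\alpha=\beta=3$. They leave the nuisance learners unspecified. With the standard Hölder rate $n^{-1/(7/3+D)}$ for each nuisance, their product conditions yield the rate $n^{-2/5}$ when $D<8/3$. By Theorem 1, that rate is attainable up to logarithms if and only if $D\le16/3$. The admissible dimension can thus be doubled, and no more. The best rate under their dose smoothness is $n^{-3/7}$, attainable up to logarithms if and only if $D\le14/3$.

Table 1 evaluates the exponents in three cases.

| $\alpha$ | $\beta$ | $D$ | Product of nuisance rates | One value | Whole surface |
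|---|---|---|---|---|---|
| 3 | 3 | 5 | 0.273 | 0.414 | 0.414 |
| 3 | 1 | 7 | 0.207 | 0.324 | 0.333 |
| 1 | 1/3 | 13 | 0.118 | 0.190 | 0.200 |

*Table 1: Exponents of $1/n$ for $d_X=0$. The fourth column is $(2+1/\alpha+D)^{-1}+(2+1/\beta+D)^{-1}$. In the last two rows, only the whole surface reaches the one-dimensional rate.*

**Corollary 3 (Natural effects).** Both minimax bounds of Theorem 1 hold with $\eta$ replaced by the direct effect $\theta$ or the indirect effect $\delta$. The lower bounds hold even if the total effect is known to vanish identically.

## 5 DISCUSSION

We have determined the minimax exponents for continuous-treatment mediation in a Hölder model. Third-order corrections suffice at a fixed pair of doses. For the whole surface, corrections of any fixed order can be insufficient, and the operator structure of the mediation formula closes the gap.

The results are theoretical. The spectral gain is polynomial but small in the examples of Table 1, and we have not optimized computation. We assume known smoothness indices, with a common index $s$ in $(M,X)$ for the outcome and the density. Unequal indices, adaptation, exact logarithmic factors and confidence sets are not treated here.

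# APPENDIX

The proofs are arranged in four parts.

- Appendix A: notation, the pilots and Lemma 3.1.
- Appendix B: the upper bounds in Theorem 1 and Corollary 3.
- Appendix C: the corresponding lower bounds.
- Appendix D: Theorem 2.

## A NOTATIONS AND PRELIMINARIES

Constants depend on the model parameters, and also on $(t,t')$ in the pointwise lower bounds. The sample size is large throughout. In Appendices A and B, $\lesssim$ also hides fixed powers of $\log n$. The symbols $C$, $O(\cdot)$ and $\asymp$ never do.

**Rate inequalities.** Let $r=r_n(\gamma)$ with $\gamma\in\{\gamma_0,\gamma_*\}$. Since $\gamma_*=\max\{1/\beta,\min(\gamma_0,3/\alpha)\}$, we have $1/\kappa\le\gamma_*\le\gamma_0\le2/\kappa$. The definitions give
$$\frac{r^{-1/\kappa}}n\le r^2,\qquad \frac{r^{-(D+\gamma)/2}}{n^2}\le r^2,\qquad \frac{r^{-D_X/2-1/\beta}}{n^2}\le r^2,\qquad \varepsilon^4\le Cr. \tag{5}$$
The second inequality remains true for any smaller value of $\gamma$, in particular for $1/\kappa$.

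For $c_1,c_2,l_1,l_2\ge0$ and $\Gamma=2^{l_1+l_2}$,
$$2^{c_1l_1+c_2l_2+D(l_1\wedge l_2)}\le\max\big\{\Gamma^{c_1},\ \Gamma^{c_2},\ \Gamma^{(D+c_1+c_2)/2}\big\}. \tag{6}$$
Indeed, with $l_1+l_2$ fixed, the exponent is piecewise linear and its only break is at $l_1=l_2$.

**Projections.** The kernel of one of our projections with $N$ cells is $O(N)$, and it vanishes unless both arguments lie in one cell. In either argument, its $L_1$ norm is thus $O(1)$ and its squared $L_2$ norm is $O(N)$. Taylor's theorem, applied in $t$ and $w$ separately, gives
$$\|g-S^\vartheta_lg\|_\infty\le C2^{-l}\|g\|_{\vartheta,s}.$$

Call a random function $H$ *negligible* if $\sup_{t,t'}\mathbb E H(t,t')^2\lesssim r^2$. By Minkowski's inequality, this property is preserved by the $P_j$ and by sums of polylogarithmically many terms.

**Pilots.** The operator $S^\kappa_{l_0}$ has $O(n\varepsilon^2)$ cells, and its bias on $p$ and $\mu p$ is $O(\varepsilon)$. Bernstein's inequality for each coefficient and a union bound give
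$$\|\tilde p-p\|_\infty+\|\tilde g-\mu p\|_\infty\lesssim\varepsilon$$
with probability at least $1-n^{-2}$. The true pair is a candidate in the minimization, and $\bar p\ge1/R$. Hence $\|u\|_\infty+\|z\|_\infty\lesssim\varepsilon$ on this event. The model is separable in the supremum norm, so the pilots can be chosen measurably.

We condition on pilots in this event. Because of clipping, its complement adds at most $n^{-2}\le r^2$ to the squared risk.

Hölder bounds are preserved by products, by marginal integration, and by reciprocals of functions bounded below. So $u$ has bounded $(\alpha,s)$-norm, $e$ has bounded $(\kappa,s)$-norm, and the other residuals have bounded $(\beta,s)$-norm. All residuals are uniformly $\lesssim\varepsilon$. For a residual $g$ with bounded $(\vartheta,s)$-norm, it follows that
$$g=\sum_{l\ge l_0}\Delta^\vartheta_lg,\qquad\|\Delta^\vartheta_lg\|_\infty\lesssim2^{-l}. \tag{7}$$

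**Proof of Lemma 3.1.** Direct algebra gives
$$q=\bar q\,\frac{(1+z)(1+z_2)}{1+z_1}=\bar q+v+\frac{v_1v_2}{1+z_1}.$$
Substitute this in $\eta=(\bar\mu+u)\diamond q$ and use $u=e-uz$. The remainder in (2) is
$$\bar\mu\diamond\frac{v_1v_2z_1^2}{1+z_1}-u\diamond\frac{v_1v_2z_1}{1+z_1}-(uz)\diamond(v_1v_2).$$
It has the stated size because $|z_1|,|z_2|\le\|z\|_\infty$ and $1+z_1\ge R^{-2}$. The last claim also follows from $u=e-uz$. ∎

## B UPPER BOUNDS

We first treat the terms that need no thresholding, and then the spectral step.

### B.1 Products of residuals

**Lemma B.1.** For $i$ in a set $I$ with $1\le|I|\le3$, let
$$\zeta_i(w)=\big[(P_{j_i}\otimes Q_{k_i})(\hat g_i-g_i)\big](t_i,w),$$
where the $\hat g_i$ use different folds. Let $N_i$ and $K_i$ be the numbers of cells of $P_{j_i}$ and $Q_{k_i}$. For deterministic $b$,
$$\mathbb E\Big(\int b\prod_{i\in I}\zeta_i\Big)^2\le\frac{C\|b\|_\infty^2}{\max_{i\in I}K_i}\prod_{i\in I}\frac{N_iK_i}{n}.$$

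*Proof.* The kernel bounds and the bounded density of $(\tilde T,\tilde W)$ give
$$|\mathbb E\,\zeta_i(w)\zeta_i(w')|\le\frac{CN_i}n\Big(1+K_i\,\mathbf 1\{w,w'\text{ share a cell of }Q_{k_i}\}\Big).$$
Multiply over $i$ and integrate over $(w,w')$. The partitions are nested, so a product of these indicators integrates to the reciprocal of the largest $K_i$ involved. The term containing all the indicators is the largest. ∎

**Lemma B.2.** The estimators in Step 2, and all the corrections $\hat C_l[g]$, have negligible error.

*Proof.* The expectation of (3) is the same sum with $g_i$ in place of $\hat g_i$. By (7), the bias is $\lesssim\sum_{\sum l_i>L}2^{-\sum l_i}\lesssim r$.

In each retained term, split every factor into its mean and its centered part. Let $I$ be the set of centered factors. Absorb the means into $b$, and apply Lemma B.1.

For $|I|=1$, the second moment is $\lesssim r^{-1/\kappa}/n\le r^2$.

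For $|I|=3$, the two smallest levels sum to at most $2L/3$. The second moment is
$$\lesssim\frac{r^{-1/\kappa-2D/3}}{n^3}=\Big(\frac{r^{-1/\kappa}}n\Big)^{1/3}\Big(\frac{r^{-(D+1/\kappa)/2}}{n^2}\Big)^{4/3}\le r^2 .$$

For $|I|=2$ in a product of three factors, the remaining factor is $\lesssim\varepsilon$, and the two centered levels sum to at most $L-l_0$. The second moment is
$$\lesssim\frac{\varepsilon^2(\varepsilon/r)^{1/\kappa+D/2}}{n^2}=\varepsilon^{2+1/\kappa+D/2}\;r^{-1/(2\kappa)}\;\frac{r^{-(D+1/\kappa)/2}}{n^2}\lesssim r^2 .$$
Here we used $\varepsilon^{2+1/\kappa+D/2}\le Cn^{-1/2}$ and $r^{-1/(2\kappa)}\le n^{1/2}$.

The only product of two factors is $\bar\mu\diamond(v_1v_2)$. Since $v_2$ does not depend on $m$, Step 2 writes it as an integral over $x$ of two observable functions that satisfy (7) with $\vartheta=\beta$. Its $|I|=2$ term has second moment $\lesssim r^{-1/\beta-D_X/2}/n^2\le r^2$.

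Finally, applying $Q_k$ to a factor preserves (7) and can only reduce its number of cells. The same bounds therefore hold for $\hat C_l[g]$. ∎

Since $u=e-ez+uz^2$, we can write
$$\hat G_l[g]=G_l[g]+E_l[g]+H_l[g],\qquad E_l[g]=\Delta^\alpha_{l_1}(\hat e-e)\diamond\Delta^\beta_{l_2}(\hat g-g). \tag{8}$$
The term $H_l[g]$ consists of the error of $\hat C_l[g]$, two terms with one centered factor, and $-\Delta^\alpha_{l_1}(uz^2)\diamond\Delta^\beta_{l_2}g$. The last of these is $\lesssim\varepsilon^4$. By Lemmas B.1 and B.2 and by (5), $H_l[g]$ is negligible.

By (7), we also have $\|u\diamond g-\sum_lG_l[g]\|_\infty\lesssim r$. All these bounds are uniform over $g\in\{v\}\cup\{z^{t'}:t'\in[0,1]\}$.

It remains to control $E_l$. Lemma B.1 and (6) give
$$\sup_{t,t'}\mathbb E\,E_l[g](t,t')^2\le\frac{CKN_1N_2}{n^2}\lesssim\frac{r^{-1/\kappa}+r^{-(D+\gamma_0)/2}}{n^2}. \tag{9}$$

### B.2 The term with both errors at the same dose

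**Lemma B.3.** The estimator in Step 3 has negligible error.

*Proof.* The map $t\mapsto(u\diamond\bar q)(t,t')$ has bounded $C^\alpha$ norm, so $P_J$ changes it by $O(r)$. By Lemma 3.1 and (8), it suffices to bound
$$U=\int P_J(t,t_0)\,E_l[z^{t'}](t_0,t_0)\,dt_0 .$$
Minkowski's inequality bounds $\mathbb EU^2$ by the right side of (9). This proves the claim if $\gamma=\gamma_0$.

Otherwise $\gamma\ge3/\alpha$. The variable $U$ is a signed sum of at most four doubly centered two-sample averages. Their kernels are $\xi\xi'\,Q_k(\tilde W,\tilde W')\,F(\tilde T,\tilde T')$, where $Q_k$ has $O(K)$ cells and
$$F(t_1,t_2)=\int P_J(t,t_0)P_j(t_0,t_1)P_{j'}(t_0,t_2)\,dt_0,\qquad 2^j\le CN_1 .$$
Since $P_{j'}$ is a contraction in $L_2$,
$$\iint F^2\le\iint P_J(t,t_0)^2P_j(t_0,t_1)^2\,dt_0\,dt_1\le C2^JN_1 .$$
The variance of a doubly centered average is at most $Cn^{-2}$ times the second moment of its kernel. By (6) and (5),
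$$\mathbb EU^2\le\frac{C2^JN_1K}{n^2}\lesssim\frac{r^{-2/\alpha}+r^{-(D+3/\alpha)/2}}{n^2}\lesssim r^2 .\qquad∎$$

When $\gamma=\gamma_0$, (9) also makes each $E_l[v]$ negligible. The unthresholded estimator then has negligible error, which proves the pointwise upper bound.

### B.3 The term with errors at two different doses

**Lemma B.4.** With probability at least $1-n^{-2}$, $\|E_l[v]\|_{\rm op}\le\tau_l$ for every block $l$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\Xi_i$ be independent centered $d_1\times d_2$ matrices with $\|\Xi_i\|_{\rm op}\le B$. Let $V$ bound the operator norms of $\sum\mathbb E\,\Xi_i\Xi_i^\top$ and $\sum\mathbb E\,\Xi_i^\top\Xi_i$. Then, for $y\ge0$,
$$\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|_{\rm op}\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{V+By/3}\Big).$$

Put $N=N_1+N_2$. By (5) and (6), $N\le Cn$ and $KN\le Cn^2$.

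In orthonormal bases, $E_l[v]$ is a signed sum of at most four products $F_1F_2^\top$ of independent matrices. Here $F_i$ is a centered average of copies of $\xi\,\Phi_i(\tilde T)\Psi(\tilde W)^\top$. The vectors of basis functions satisfy $|\Phi_i|^2\le CN_i$ and $|\Psi|^2\le CK$. Both factors can use the same $\Psi$, because $Q_kQ_{k'}=Q_{k\wedge k'}$.

For a fixed matrix $A$, let $\rho(A)=\sup_w|A\Psi(w)|$. The summands of $F_iA^\top$ satisfy
$$B\le\frac{C\sqrt{N_i}\,\rho(A)}n,\qquad V\le\frac{C\,(\|A\|_2^2+N_i\|A\|_{\rm op}^2)}n .$$
The bound on $V$ uses the bounded density, together with $\int\Phi_i\Phi_i^\top=\mathrm{Id}$ and $\int\Psi\Psi^\top=\mathrm{Id}$. All dimensions below are polynomial in $n$. So, with probability at least $1-n^{-3}$,
$$\|F_iA^\top\|_{\rm op}\le C\log n\,\Big(\frac{\|A\|_2+\sqrt{N_i}\,\|A\|_{\rm op}}{\sqrt n}+\frac{\sqrt{N_i}\,\rho(A)}n\Big). \tag{10}$$

First take $i=2$ and $A=\mathrm{Id}$. Since $N_2\le Cn$ and $F_2$ has rank at most $C(K\wedge N_2)$,
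$$\|F_2\|_{\rm op}\le C\log n\,\sqrt{(K+N_2)/n},\qquad \|F_2\|_2\le C\log n\,\sqrt{KN_2/n}.$$
With probability at least $1-n^{-3}$, each cube contains at most $C(n/K+\log n)$ of the points $\tilde W$. The triangle inequality then gives
$$\rho(F_2)\le C\sqrt{N_2}\,(1+K\log n/n).$$

Now condition on $F_2$, and apply (10) with $i=1$ and $A=F_2$:
$$\|F_1F_2^\top\|_{\rm op}\le C(\log n)^2\Big(\frac{\sqrt{KN}+\sqrt{N_1N_2}}n+\frac{K\sqrt{N_1N_2}}{n^2}\Big).$$
The last fraction is at most $KN/n^2\le C\sqrt{KN}/n$. A union bound over the $O(\log^2n)$ products completes the proof. ∎

The next inequality is standard, and we include its short proof.

**Lemma B.5.** If $\|E\|_{\rm op}\le\tau$, then
$$\|\operatorname{soft}_\tau(G+E+H)-G\|_2\le\|H\|_2+2\sqrt{\tau\|G\|_*}\,.$$

*Proof.* The map $\operatorname{soft}_\tau$ is the proximal map of $\tau\|\cdot\|_*$, so it is 1-Lipschitz in $\|\cdot\|_2$. We may therefore take $H=0$.

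Let $G'=\operatorname{soft}_\tau(G+E)$. Then $\|G'-G\|_{\rm op}\le2\tau$. By Weyl's inequality, each singular value of $G'$ is at most the corresponding singular value of $G$. Hence $\|G'-G\|_*\le2\|G\|_*$. Conclude with $\|\cdot\|_2^2\le\|\cdot\|_{\rm op}\|\cdot\|_*$. ∎

**Proof of the integrated upper bound.** Take $\gamma=\gamma_*$. For a block $l$, let $\Gamma=2^{l_1+l_2}\in[1,2/r]$. By (1) and (7), $\|G_l[v]\|_*\lesssim1/\Gamma$. By (6),
$$\tau_l\,\|G_l[v]\|_*\lesssim\frac{\Gamma^{1/(2\kappa)-1}+\Gamma^{(D+1/\kappa)/4-1}}n .$$
Each term is monotone in $\Gamma$, so it suffices to check the endpoints. At $\Gamma=1$ the bound is $2/n\le2r^2$. At $\Gamma=2/r$ it is $O(r^2)$ by (5).

On the event of Lemma B.4, Lemma B.5 and (8) thus give
$$\|\operatorname{soft}_{\tau_l}(\hat G_l[v])-G_l[v]\|_2\lesssim\|H_l[v]\|_2+r .$$
Sum over the blocks, and add the negligible errors from Lemmas 3.1, B.2 and B.3. Off the event, the clipped estimator has error at most one. Averaging over the auxiliary randomness cannot increase the risk, by Jensen's inequality. Hence $\mathbb E\|\hat\eta-\eta\|_2^2\lesssim r^2$. ∎

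**Proof of the upper bounds in Corollary 3.** We also need to estimate
$$\eta(t,t)=\int\mathbb E[Y\mid T=t,X=x]\,p_2(x)\,dx .$$
This is the mediated response for the data with $M$ deleted. Those data satisfy Assumption 1 with $d_M=0$, with $\kappa$ in place of $\alpha$, and with a larger $R$. The upper bounds did not use $d_M\ge1$. So $\eta(t,t)$ can be estimated, uniformly in $t$, with root mean squared error
$$\lesssim n^{-\kappa/(2\kappa+1)}+n^{-4/(4+D_X+1/\kappa+1/\beta)} .$$
If $\kappa=\beta$, the last term is the third term of $r_n$. If $\kappa=\alpha$, then $\gamma_*=1/\kappa+1/\beta$, and it is at most the second term of $r_n(\gamma_*)$. ∎

## C LOWER BOUNDS

We hide the information about $\eta$ behind random signs. From here on, $\lesssim$ hides constants only.

### C.1 A testing lemma

**Lemma C.1.** Let $P_0$ be a probability law, and let $\Omega_c$ be finitely many disjoint sets. Let $h_0,h_1,\dots,h_N$ vanish outside their union. Suppose that, on each $\Omega_c$, these functions integrate to zero and are mutually orthogonal under $P_0$. For sign vectors $\sigma$ and $\lambda$, put
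$$h_\sigma=h_0+\sum_{j\ge1}\sigma_jh_j,\qquad \frac{dP_{\sigma,\lambda}}{dP_0}=1+\sum_c\lambda_c\mathbf 1_{\Omega_c}h_\sigma .$$
Assume that $\|h_\sigma\|_\infty\le2a_0\le1/2$ for all $\sigma$, that $P_0(\Omega_c)\le\pi_1$, and that $P_0(h_j\ne0)\le\pi_2$ for $j\ge1$. There is an absolute constant $c_0>0$ with the following property. If
$$na_0^2\pi_1\le1\qquad\text{and}\qquad n^2a_0^4\pi_1\pi_2\le c_0,$$
then, for large $n$ and independent uniform signs, every estimator of $\sigma_j$ errs with probability at least $1/4$.

*Proof.* First let the sample size be Poisson with mean $2n$. Given $\sigma$, the mixture over $\lambda$ is a product over the sets $\Omega_c$. On one such set, containing $n_c$ points, the likelihood ratio for $h=h_\sigma$ is
$$\mathcal L_h=\tfrac12\prod_i(1+h(Z_i))+\tfrac12\prod_i(1-h(Z_i))\ge\varrho^{-n_c},\qquad\varrho=(1-4a_0^2)^{-1/2}.$$
The lower bound is the inequality between arithmetic and geometric means.

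Write $\langle\cdot,\cdot\rangle_c$ for the inner product of $L_2(P_0)$ restricted to $\Omega_c$. The Poisson generating functional gives
$$\mathbb E_0[\varrho^{n_c}\mathcal L_h\mathcal L_{h'}]=e^{2n(\varrho-1)P_0(\Omega_c)}\cosh\big(2n\varrho\langle h,h'\rangle_c\big).$$
The exponential factor is bounded, since $\varrho-1\lesssim a_0^2$ and $na_0^2\pi_1\le1$.

Flipping $\sigma_j$ exchanges $h=g+h_j$ and $h'=g-h_j$, where $\langle g,h_j\rangle_c=0$ and $|g|,|h_j|\le2a_0$. Therefore
$$\begin{aligned}\mathbb E_0\big(\sqrt{\mathcal L_h}-\sqrt{\mathcal L_{h'}}\big)^2&\le\mathbb E_0[\varrho^{n_c}(\mathcal L_h-\mathcal L_{h'})^2]\\&\lesssim\sinh(2n\varrho\|g\|_c^2)\,\sinh(2n\varrho\|h_j\|_c^2)\\&\lesssim n^2a_0^2\pi_1\|h_j\|_c^2 .\end{aligned}$$
Summing over $c$ bounds the squared Hellinger distance by $Cn^2a_0^4\pi_1\pi_2$. For small $c_0$, the total variation distance is at most $1/4$, so the testing error is at least $3/8$. The Poisson sample contains at least $n$ points with probability tending to one, which gives the claim. ∎

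We use the lemma through Assouad's argument. Suppose there are disjoint rectangles $\mathcal R_j$ on which $\eta$ depends only on $\sigma_j$, and that its two versions are at distance $s_j$ in $L_2(\mathcal R_j)$. Choosing the version nearest to $\hat\eta$ estimates $\sigma_j$. The integrated squared risk is therefore at least $\sum_js_j^2/16$. For the pointwise risk, we use a single sign.

### C.2 A family of mediation models

Let $\varphi(t)\propto(1-2t)e^{-1/(t(1-t))}$ on $(0,1)$, extended by zero and scaled to have maximum one. Let $\varphi_I$ be its rescaling to an interval $I$. We call a multiple of $\varphi_I$ a *bump*.

Put $\psi(w)=\prod_i\varphi(w_i)$. Divide $[0,1]^d$ into $K$ equal cubes, and rescale $\psi$ to each. Choose disjoint sets of doses, called *bands*. A set $\Omega_c$ consists of the observations with $T$ in one band and $W$ in one cube. On $\Omega_c$, let $\Lambda(t,w)$ be $\lambda_c$ times the rescaled $\psi$, and let $\Lambda=0$ elsewhere.

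Let $P_0$ make $(T,W)$ uniform and $Y$ an independent fair Bernoulli variable. Write $Y^\pm=2Y-1$. For sums of bumps $A$ and $B$, with each bump inside a band, consider
$$\frac{dP}{dP_0}=1+\Lambda(T,W)\,\{B(T)+Y^\pm A(T)\}. \tag{11}$$
Since $\psi$ integrates to zero in $m$, we have $p_1=p_2=1$, so the dose is randomized. Moreover,
$$q=p=1+\Lambda B,\qquad 2\mu-1=\frac{\Lambda A}{1+\Lambda B}=\Lambda A-\frac{\Lambda^2AB}{1+\Lambda B}. \tag{12}$$

Define $\iota(b)=\int\psi^2/(1-b^2\psi^2)$, an even function with $\iota(b)\ge\iota(0)>0$. A reflection changes the sign of $\psi$, so $\int\psi/(1+b\psi)=-b\,\iota(b)$. It follows that $\eta(t,t)=1/2$ for all $t$, and that
$$2\eta(t,t')-1=-A(t)B(t)\,\iota(B(t))\qquad\text{if }B(t')=0, \tag{13}$$
$$2\eta(t,t')-1=A(t)B(t')\,\iota(0)\qquad\text{if }AB\equiv0\text{ and there is one band}. \tag{14}$$

For a given $\gamma\le2/\kappa$, set
$$a=n^{-2/(4+D+\gamma)},\qquad K\asymp a^{-D},\qquad a_0=c_1a,$$
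where $c_1$ is a small constant. Give the bumps of $A$ and $B$ height $a_0$ and dyadic widths $h_A$ and $h_B$.

A smooth function whose derivatives of each order $i$ are $O(bh^{-i})$, with $h\le1$, has $C^\vartheta$ norm $O(bh^{-\vartheta})$. The last term in (12) has height $O(a_0^2)$ and varies in $t$ at scale $h_A\wedge h_B$. So, for small $c_1$, the law (11) belongs to $\mathcal P$ whenever
$$h_A\gtrsim a^{1/\alpha},\qquad h_B\gtrsim a^{1/\beta},\qquad\text{and either }AB\equiv0\text{ or }h_B\gtrsim a^{2/\alpha}. \tag{15}$$

### C.3 The three terms of the rate

**The second term.** We prove a lower bound of order $a^2$. We may assume $D\ge\gamma$, since otherwise $a^2\le n^{-\kappa/(2\kappa+1)}$, and the first term, treated below, suffices.

In each of the next three constructions, $\pi_1\le1/K$ and $\pi_1\pi_2\asymp a^{D+\gamma}$. Then
$$na_0^2\pi_1\lesssim c_1^2\,na^{2+D}\le c_1^2,\qquad n^2a_0^4\pi_1\pi_2\asymp c_1^4 .$$
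The centering condition of Lemma C.1 follows from $\int\psi=0$. Orthogonality follows from disjoint supports and $\mathbb E_0Y^\pm=0$. Each construction satisfies (15), so the lemma applies for small $c_1$.

*(i) Pointwise error, $\gamma=\gamma_0$.* Let $A$ be one bump peaking at $t$, with $h_A\asymp a^{1/\alpha}$. Let $B$ be one bump peaking at $t'$, with $h_B\asymp a^{1/\beta}$. Their supports are disjoint for large $n$, and their union is the only band. Multiply the narrower bump by $\sigma_1$. Then $\pi_1\asymp(h_A\vee h_B)/K$ and $\pi_2=h_A\wedge h_B$. By (14), $2\eta(t,t')-1=\sigma_1a_0^2\iota(0)$, which gives the bound.

*(ii) Integrated error, $\gamma=1/\beta$.* Use the single band $[0,1]$ and $A=a_0\varphi_{[0,1/2]}$. Tile $[1/2,1]$ by intervals $I_j$ of length $h_B\asymp a^{1/\beta}$, and put $B=a_0\sum_j\sigma_j\varphi_{I_j}$. Then $\pi_1=1/K$ and $\pi_2=h_B$. With $\mathcal R_j=[0,1/2]\times I_j$, formula (14) gives $\sum_js_j^2\asymp a^4$.

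*(iii) Integrated error, $\gamma=\min(\gamma_0,3/\alpha)$.* Take $h_A\asymp a^{1/\alpha}$ and $h_B\asymp\max(a^{1/\beta},a^{2/\alpha})$. Let the bumps of $A$ tile $[0,1/2]$, and let those of $B$ do the same. The bands are the intervals of the coarser tiling. The signs $\sigma_j$ multiply the bumps on the intervals $I_j$ of the finer tiling, with ties broken arbitrarily. Then $\pi_1=(h_A\vee h_B)/K$ and $\pi_2=h_A\wedge h_B$.

By (13), on $\mathcal R_j=I_j\times[1/2,1]$ the function $2\eta-1$ equals $\sigma_j$ times a fixed function. Hence
$$\sum_js_j^2\gtrsim\int A^2B^2\gtrsim a^4 .$$
For the last step, consider the integrals $\int_0^1\varphi(t)^2\varphi(2^it\bmod1)^2\,dt$ for $i\ge0$. They are all positive and converge to $\|\varphi\|_2^4$, so they are bounded below.

Together, (ii) and (iii) give the second term with $\gamma=\gamma_*$.

**The third term.** Set $a=n^{-2/(4+D_X+2/\beta)}$ and $a_0=c_1a$. As before, we may assume $D_X\ge2/\beta$. Build $\Lambda$ and $\iota$ on the space of $x$ alone, with $K\asymp a^{-D_X}$ cubes. The bands are intervals $I_j$ of length $h\asymp a^{1/\beta}$ tiling $[1/2,1]$. Put
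$$\chi(m)=\varphi(m_1),\qquad A_0=c_1\varphi_{[0,1/2]},\qquad B=a_0\sum_j\varphi_{I_j},\qquad B_\sigma=a_0\sum_j\sigma_j\varphi_{I_j}.$$
Take $Y$ binary, with
$$2\mu-1=A_0\chi,\qquad p=1+\Lambda\,(B+B_\sigma\chi).$$
These laws lie in $\mathcal P$ for small $c_1$. Since $\int\varphi=0$, we have $p_1=1+\Lambda B$ and $p_2=1$. Therefore
$$2\eta(t,t')-1=-\|\varphi\|_2^2\,A_0(t)\,B_\sigma(t')B(t')\,\iota(B(t')).$$
Apply Lemma C.1 with the reference law that has this $\mu$ and $p=1$, and with $\pi_1=h/K$ and $\pi_2=h$. Orthogonality holds because $\int\chi=0$. The rectangles $[0,1/2]\times I_j$ give $\sum_js_j^2\asymp a^4$.

For the pointwise bound, use one interval whose bump peaks at $t'$. Take for $A_0$ a small fixed bump that peaks at $t$ and vanishes near $t'$.

**The first term.** Use (11) with $\Lambda$ replaced by $\chi(m)$, and with $A$ and $B$ supported on opposite halves of $[0,1]$. Then $2\eta(t,t')-1=\|\varphi\|_2^2A(t)B(t')$.

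Put $a=n^{-\kappa/(2\kappa+1)}$. If $\kappa=\alpha$, let $B$ be a small fixed bump, and tile the support of $A$ by signed bumps of height $c_1a$ and width $\asymp a^{1/\kappa}$. If $\kappa=\beta$, exchange the roles of $A$ and $B$. These laws lie in $\mathcal P$.

Flipping one sign changes the law of the sample by $O(c_1^2na^{2+1/\kappa})=O(c_1^2)$ in squared Hellinger distance. Assouad's argument gives an integrated error of order at least $a$. For the pointwise error, use one signed bump and one fixed bump, with disjoint supports and peaks at the two doses.

This proves the lower bounds of Theorem 1. In every construction, $\eta(t,t)=1/2$ for all $t$. Thus the total effect vanishes and $\theta(t',t)=-\delta(t',t)=\eta(t,t')-1/2$. This proves the lower bounds of Corollary 3. ∎

## D ESTIMATORS OF BOUNDED DEGREE

The mean of an estimator of degree $k$ is a polynomial in the size of a perturbation. We show that small bias forces its quadratic coefficient to be large, and that this in turn forces a large variance.

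**Proof of Theorem 2.** Let $\mathcal E$ be the worst-case root mean squared error on $\mathcal P_{\rm loc}$, which we may assume finite. Put $a=n^{-2/(4+D+\gamma_0)}$. Since $\gamma_0\le2/\kappa$, we have $a\le\varepsilon$.

Use the notation of Appendix C.2, with the single band $[0,1]$ and $K\asymp a^{-D}$. Tile $[0,1/2]$ by $N_1\asymp a^{-1/\alpha}$ intervals $I_i$. Tile $[1/2,1]$ by $N_2\asymp a^{-1/\beta}$ intervals $I'_j$. Define
$$A=\sum_i\sigma_i\varphi_{I_i},\qquad B=\sum_j\sigma'_j\varphi_{I'_j},\qquad h=\Lambda\,(B+Y^\pm A),\qquad\frac{dP_\nu}{dP_0}=1+\nu h .$$
For $|\nu|\le a_0=c_1a$, these laws belong to $\mathcal P_{\rm loc}$. By (14), $2\eta-1=\nu^2\iota(0)\,A\otimes B$.

*The bias.* Let $V=2\hat\eta-1$. With $\operatorname{Av}$ denoting the average over all signs $\sigma,\sigma',\lambda$, set
$$f(\nu)=\operatorname{Av}\,\mathbb E_\nu\langle V,A\otimes B\rangle .$$
Since $\mathbb E_\nu F_I=\mathbb E_0[F_I\prod_{i\in I}(1+\nu h(Z_i))]$, the function $f$ is a polynomial of degree at most $k$.

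The number $c_2=\iota(0)\|A\otimes B\|_2^2=\iota(0)\|\varphi\|_2^4/4$ is a positive constant. By the definition of $\mathcal E$,
$$|f(\nu)-c_2\nu^2|\le2\mathcal E\qquad\text{for }|\nu|\le a_0 .$$
Bernstein's inequality states that $\|g'\|_\infty\le k\|g\|_\infty$ for a trigonometric polynomial $g$ of degree at most $k$. Apply it twice to $g(y)=f(a_0\sin y)-c_2a_0^2\sin^2y$, and evaluate at $y=0$:
$$|f''(0)-2c_2|\le2(k\vee2)^2\,\mathcal E/a_0^2 .$$
So either $\mathcal E\gtrsim a^2/k^2$, and we are done, or $f''(0)\ge c_2$.

*The variance.* The second derivative of the likelihood ratio at $\nu=0$ is $\sum_{l\ne l'}h(Z_l)h(Z_{l'})$. Let $\psi_c$ be the rescaling of $\psi$ to cube $c$. Averaging over the signs gives
$$f''(0)=2\sum_{i,j}\mathbb E_0[V_{ij}U_{ij}],\qquad V_{ij}=\langle V,\varphi_{I_i}\otimes\varphi_{I'_j}\rangle,$$
$$U_{ij}=\sum_{l\ne l'}Y_l^\pm\,\varphi_{I_i}(T_l)\,\varphi_{I'_j}(T_{l'})\sum_c\psi_c(W_l)\psi_c(W_{l'}).$$
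Under $P_0$, the kernel of $U_{ij}$ is centered in each argument. Hence
$$\mathbb E_0U_{ij}^2\lesssim\frac{n^2}{KN_1N_2}.$$
The functions $\varphi_{I_i}\otimes\varphi_{I'_j}$ are orthogonal, and $\eta\equiv1/2$ under $P_0$. Bessel's inequality therefore gives
$$\sum_{i,j}\mathbb E_0V_{ij}^2\lesssim\frac{\mathbb E_0\|V\|_2^2}{N_1N_2}\le\frac{4\mathcal E^2}{N_1N_2}.$$
By the Cauchy–Schwarz inequality,
$$c_2\le f''(0)\lesssim\frac{n\,\mathcal E}{\sqrt{KN_1N_2}}\asymp\frac{\mathcal E}{a^2}.$$
In both cases, $\mathcal E\gtrsim a^2/k^2=k^{-2}n^{-4/(4+D+\gamma_0)}$. ∎
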